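\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\X}{\mathfrak X}
\newcommand{\sbv}{\mathrm{SBV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\divs}{\operatorname{div}}
\newcommand{\ov}{\overline}
\newcommand{\restr}{\mathbin{\llcorner}}

\title[Shattering of optimal Robin shapes]{Fractures, cusps and shattering of optimal shapes with Robin boundary conditions}
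\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize the Robin energy with a constant source among the subsets of a convex region $D$ in dimension two or three, with a cost $c\ge0$ per unit volume. The results hold for an open dense class of regions, which contains all polytopes. For small $c>0$, every optimal shape has cusps and internal fractures of positive surface measure. This answers a question of Buttazzo and Maiale. For $c=0$, which is the maximization of the torsional rigidity, every optimal shape fills $D$ and breaks up at all scales: the interior points at which unboundedly many pieces accumulate form a set of Hausdorff dimension strictly larger than $d-2$. In particular, every optimal subset of a square has infinitely many connected components.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

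Fix a bounded convex open set $D\subset\R^d$, with $d=2$ or $d=3$, and two numbers $\beta>0$ and $c\ge0$. This paper is about the geometry of the solutions of the following problem.

\begin{quote}
{\bf Problem.} Minimize, among the Lipschitz open sets $\Om\subset D$, the functional
$$\cJ(\Om):=\min_{u\in H^1(\Om)}\left\{\int_\Om\Big(\frac1\beta|\nabla u|^2-2u+c\Big)dx+\int_{\partial\Om}u^2\,d\cH^{d-1}\right\},$$
and describe the relaxed solutions if the infimum is not attained.
\end{quote}

\noindent The optimal function in $\cJ(\Om)$ solves
\begin{equation}\label{pde}
-\Delta u=\beta\ \text{ in }\Om,\qquad \partial_\nu u+\beta u=0\ \text{ on }\partial\Om .
\end{equation}
It is the temperature of a uniformly heated body cooled by convection. For $c=0$ one has $\cJ(\Om)=-\int_\Om u$, so the task is to maximize the Robin torsional rigidity. Any positive constant source reduces to this form on multiplying $u$ by a constant. For instance, the model integrands $j=|z|^2-fs+1$ and $g=s^2$ of \cite{BM} correspond to $\beta=1$ and $c=4/f^2$.

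With a Dirichlet condition and $c=0$, the solution would be $D$ itself. The Robin energy is not monotone under inclusion, and even existence requires a relaxation. Bucur and Giacomini \cite{BG10,BG16} obtained one by extending $u$ by zero and reading $\partial\Om$ as a jump set. Bucur and Luckhaus \cite{BL} and Caffarelli and Kriventsov \cite{CK} obtained open optimal sets for problems of this kind, and Buttazzo and Maiale \cite{BM} treated general integrands with a source term. Kriventsov \cite{Kr} proved that a flat free boundary consists of two $C^{1,\alpha}$ graphs. For the size of the remaining set in the thermal insulation problem, see \cite{LM}.

The relaxation allows fractures and cusps. Buttazzo and Maiale asked whether an optimal domain can really have them, and whether the free boundary is $C^{1,\alpha}$ for bounded nonnegative sources \cite[Questions 1 and 2]{BM}. An informal argument in the introduction of \cite{CK} suggests that fractures occur for specially chosen data. Cusps between chambers are familiar from partition problems with a prescribed number of chambers \cite{Ca,No}, and infinite clusters with prescribed areas are studied in \cite{NPST}. In our problem the data are constant and no partition is imposed. If $D$ is a ball and $c=0$, then $D$ is optimal by the Saint-Venant inequality of \cite{BG15}.

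We show that the ball is exceptional; precise statements are in Section \ref{sec:results}. For an open dense class of convex sets $D$ and small $c>0$, every optimal shape has both fractures and cusps. In the plane its number of components grows at least like a power of $1/c$. For $c=0$ the breaking never stops, and it produces an interior singular set of dimension larger than $d-2$. Near the points of that set, $\Om$ cannot be described by any finite number of graphs. Since the flatness theory of \cite{CK,Kr} rests on a positive lower bound for $u$, which fails when $c=0$, a different approach is needed. It has four steps.
\begin{enumerate}
\item In a small ball of radius $r$, the values of $u$ that are not small compared with $r$ gather in finitely many short intervals. This divides the shape into {\it cells} of nearly constant temperature (Section \ref{sec:cells}).
\item Two cells that are close, compared with their temperatures, look like parallel half-spaces. Three cells cannot be this close (Section \ref{sec:sub}).
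\item The colder material in the thin channel between two such cells pushes on the walls. Very cold material cannot transmit this force. Hence a cell whose temperature is comparable to the width of the channel actually touches the wall (Section \ref{sec:pressure}).
\item Where a contact between two cells ends, a channel opens whose width takes all small values. The previous step then gives many new contacts, which end in turn. A corner of $D$ starts this cascade (Section \ref{sec:cascade}). For $c>0$ the same contacts give fractures and cusps (Section \ref{sec:fractures}).
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and main results}

We write $x=(x',x_d)$, and $B_r'$ denotes a ball of $\R^{d-1}$. For $\sbv$ functions, the perimeter $P$ and the reduced boundary $\partial^*$ we follow \cite{AFP,Ma}. Inclusions between reduced boundaries and jump sets hold up to $\cH^{d-1}$-null sets. If $E$ is defined up to a Lebesgue null set, $\ov E$ is the support of $\chi_E\,dx$. The content $\cH^{d-2}_\infty(S)$ is the infimum of $\sum r_i^{d-2}$ over the covers of $S$ by open balls of radii $r_i$. For $d=2$ it equals $1$ on nonempty bounded sets. Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on $d$.

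\subsection{The free discontinuity formulation}

Let
$$\X_D:=\{v\ge0\ :\ v^2\in\sbv(\R^d),\ v=0\text{ outside }D\}.$$
For $v\in\X_D$, with traces $v^\pm$ on the jump set $J_v$, put
\begin{gather*}
\mu_v:=\Big(\frac1\beta|\nabla v|^2+c\chi_{\{v>0\}}\Big)dx+\big((v^+)^2+(v^-)^2\big)\cH^{d-1}\restr J_v,\\
\cF(v):=\mu_v(\R^d)-2\int v\,dx .
\end{gather*}
For $0<\eps\le1$ we have
\begin{equation}\label{bv}
|D(v^2)|\le\eps^{-1}\mu_v+\eps\beta v^2\,dx .
\end{equation}
With the Poincar\'e inequality in BV, this shows that $\cF$ is coercive. A sequence in $\X_D$ with $\mu_v(\R^d)$ bounded has a subsequence converging in $L^2$ to an element of $\X_D$, and $\mu_v(\R^d)$ is lower semicontinuous along it \cite{BG10}. So $\cF$ has a minimizer. The letter $u$ always denotes one.

\begin{definition}
The {\bf optimal shape} associated with $u$ is the open set $\Om$ of the points of $D$ near which $u$ is of class $H^1$ and bounded away from zero.
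\end{definition}

In $\Om$ the function $u$ is smooth and $-\Delta u=\beta$. We use the following scaling throughout. The function $y\mapsto u(x+ry)/r$ is a minimizer in $(D-x)/r$ for the parameters
\begin{equation}\label{scaling}
(\beta r,\ c/r).
\end{equation}
We call this operation, possibly followed by a rotation, {\it rescaling at $(x,r)$}.

\subsection{Three known regularity results}

\begin{theorem}[Bucur--Luckhaus \cite{BL}]\label{thm:BL}
Let $v\in\sbv_{\rm loc}(B)$ and let $\Lambda,\alpha>0$. Suppose that
$$\int_{B_\rho}|\nabla v|^2+\cH^{d-1}(J_v\cap\ov B_\rho)\le\int_{B_\rho}|\nabla w|^2+\Lambda\cH^{d-1}(J_w\cap\ov B_\rho)+\Lambda\rho^{d-1+\alpha}$$
for all balls $B_\rho\Subset B$ and all $w\in\sbv_{\rm loc}(B)$ equal to $v$ outside $B_\rho$. Then $\cH^{d-1}(B\cap\ov{J_v}\setminus J_v)=0$.
\end{theorem}

The next result is \cite[Theorem 1.1]{Kr}, in the version proved there for the quasiminimizers of \cite[Definition 2.1]{Kr}, together with the density bound recalled after that definition.

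\begin{theorem}[Kriventsov]\label{thm:Kr}
Let $v\in\sbv(B)$ take values in $\{0\}\cup[a,1/a]$, with $a>0$. Suppose that no modification of $v$ in a ball of small radius $\rho$ lowers $\int|\nabla v|^2+\int_{J_v}((v^+)^2+(v^-)^2)$ by more than $\Lambda\rho^d$. Then there is $\eps>0$, depending on these data, such that the following holds for $x\in\ov{J_v}$ and $B_r(x)\subset B$ with $r<\eps$.

First, $\cH^{d-1}(J_v\cap B_r(x))\ge\eps r^{d-1}$. Second, if $\ov{J_v}\cap B_r(x)$ lies within distance $\eps r$ of a hyperplane through $x$, then $\ov{J_v}$ is the union of two ordered $C^{1,\alpha}$ graphs over that hyperplane, in a cylinder around $x$ whose size is a fixed fraction of $r$.
\end{theorem}

A set $F$ is {\it $\Lambda$-minimal} in a ball $B$ if $P(F;B)\le P(F';B)+\Lambda|F\triangle F'|$ whenever $F\triangle F'\Subset B$. The following facts are classical; see \cite[Chapters 21, 26 and 28]{Ma}.

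\begin{theorem}\label{thm:min}
\begin{enumerate}[label=(\roman*)]
\item A set that is $0$-minimal in every ball of $\R^d$, $d\le3$, is empty, is $\R^d$, or is a half-space.
\item For every $\Lambda$ there is $\sigma_0>0$ with the following property. If $F\subset B_3$ is $\Lambda$-minimal in $B_3$ and $|F\triangle(B_3\cap\{x_d<0\})|\le\sigma_0$, then $\Sigma:=\partial F\cap(\ov{B_2'}\times[-1,1])$ is the graph of a $C^1$ function on $\ov{B_2'}$ with slope at most $1/10$. Moreover, $F$ and its complement have measure at least $\kappa\rho^d$ in $B_\rho(x)$ for $x\in\Sigma$ and $\rho\le\sigma_0$.
\end{enumerate}
\end{theorem}

\subsection{Main results}\label{sec:results}

For $c>0$ the first statement is known, see \cite{BG16,BM}. We give a proof that also covers $c=0$.

\begin{theorem}\label{main0}
Every minimizer $u$ is bounded, and $\Om=\{u>0\}$ up to a null set. If $c>0$, then $\inf_\Om u>0$. If $c=0$, then $|D\setminus\Om|=0$.
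\end{theorem}

\begin{definition}
Let $x\in D$.
\begin{enumerate}[label=(\roman*)]
\item The point $x$ is a {\bf double point} if, near $x$ and in suitable coordinates,
$$\Om=\{y_d<g_-(y')\}\cup\{y_d>g_+(y')\},$$
where $g_-\le g_+$ are $C^{1,\alpha}$ functions with $g_\pm(x')=x_d$. The double points form the {\bf fracture set}. A double point is a {\bf cusp} if $x'$ is in the closure of $\{g_-<g_+\}$.
\item The point $x$ is a {\bf shattering point} if the number of connected components of $\Om\cap B_r(x)$ that meet $B_{r/2}(x)$ tends to infinity as $r\to0$. These points form the set $S(\Om)$.
\end{enumerate}
\end{definition}

We give the bounded convex open sets the topology of the Hausdorff distance.

\begin{theorem}\label{main1}
There is $\gamma=\gamma(d)>0$, and for every $\beta>0$ there is an open class $\mathcal O_\beta$ of convex sets containing all those whose boundary is not $C^1$, such that the following holds. If $D\in\mathcal O_\beta$ and $c=0$, then every optimal shape satisfies
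$$\dim_{\cH}S(\Om)\ge d-2+\gamma,\qquad \inf_\Om u=0 .$$
If $d=2$, then $\Om$ has infinitely many connected components.
\end{theorem}

The class $\mathcal O_\beta$ contains all polytopes, so it is dense. Being open, it also contains uniformly convex sets with analytic boundary. The theorem shows that the lower bound for $u$ in \cite[Theorem 4.6]{BM} needs a positive volume cost, although assumption (j2) there allows $j(x,0,0)=0$.

\begin{theorem}\label{main2}
For every $D\in\mathcal O_\beta$ there is $c_0>0$ such that, for $0<c\le c_0$, every optimal shape has a fracture set of positive $\cH^{d-1}$ measure and has a cusp. If $d=2$, it has at least $(c_0/c)^\gamma$ connected components.
\end{theorem}

This answers \cite[Question 1]{BM}. It also shows that, in the model case of \cite[Question 2]{BM} with $p=2$ and a large constant $f$, the free boundary is not an embedded $C^{1,\alpha}$ hypersurface.

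\begin{corollary}\label{cor:lip}
If $D\in\mathcal O_\beta$ and $0\le c\le c_0$, the infimum of $\cJ$ over the Lipschitz subsets of $D$ equals $\min\cF$ and is not attained.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{main0}: the cells of an optimal shape}\label{sec:cells}

\subsection{Two kinds of competitors}

The first kind replaces $u$ on a set and insulates that set from the rest.

\begin{lemma}\label{lem:comp}
Let $A$ be a bounded set of finite perimeter on which $u$ is bounded, and let $v\in\X_D$ vanish outside $A$. Then
\begin{equation}\label{comp}
\cF(u\chi_A)\le\cF(v)+2\int_{\partial^*A\setminus J_u}u^2\,d\cH^{d-1}.
\end{equation}
\end{lemma}

\begin{proof}
Comparing the traces on each side of the jump sets, we find
\begin{equation}\label{split}
\mu_{u\chi_A}+\mu_{u\chi_{A^c}}\le\mu_u+2u^2\cH^{d-1}\restr(\partial^*A\setminus J_u)
\end{equation}
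and $\mu_{v+u\chi_{A^c}}\le\mu_v+\mu_{u\chi_{A^c}}$. Now use $\cF(u)\le\cF(v+u\chi_{A^c})$.
\end{proof}

We record two cases with the zero competitor. If $0<a\le u\le b$ on $A$, then
\begin{equation}\label{sub}
\frac1\beta\int_A|\nabla u|^2+a^2P(A)\le2b^2\,\cH^{d-1}(\partial^*A\setminus J_u)+(2b-c)|A| .
\end{equation}
Next let $z=u\chi_G$, where $G$ has finite perimeter near $\ov B_\rho(x)$ and $\partial^*G\subset J_u\cup\partial D$ there. If $z\le m$ in $B_\rho(x)$, the choice $A=G\cap B_\rho(x)$ gives
\begin{equation}\label{upper}
(\mu_z+z\,dx)(B_\rho(x))\le C(m^2\rho^{d-1}+m\rho^d).
\end{equation}

The second kind of competitor is a deformation. Let $\varphi\in C^1(\R^d)$ with $|\nabla\varphi|\le1/2$, and let $\Phi(x)=x+\varphi(x)e_d$. A change of variables gives
\begin{equation}\label{taylor}
\big|\cF(v\circ\Phi^{-1})-\cF(v)-\cF'(v;\varphi)\big|\le C\int|\nabla\varphi|^2\,d\mu_v,
\end{equation}
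where, with $\nu$ the normal to $J_v$,
\begin{gather*}
\cF'(v;\varphi):=\int\partial_d\varphi\,(d\mu_v-2v\,dx)-\int\nabla\varphi\cdot dT_v,\\
T_v:=\frac2\beta\,\partial_dv\,\nabla v\,dx+\big((v^+)^2+(v^-)^2\big)\nu_d\,\nu\,\cH^{d-1}\restr J_v .
\end{gather*}
Note that $|T_v|\le2\mu_v$ and $T_v\cdot e_d\ge0$. By minimality, $\cF'(u;\varphi)=0$ for all $\varphi\in C^1_c(D)$.

\subsection{Cells}

A point $x$ {\it carries the temperature} $t>0$ if $|B_\rho(x)\cap\{|u-t|<\rho\}|>0$ for every $\rho>0$. These pairs $(x,t)$ form a closed subset $\cG$ of $\R^d\times(0,\infty)$. It contains $(x,u(x))$ for every $x\in\Om$ and for almost every $x\in\{u>0\}$. The next proof localizes, in space and in temperature, the differential inequality of \cite[Theorem 3.2]{CK}.

\begin{lemma}\label{lem:thick}
Let $(x,t)\in\cG$ and $\beta r\le1/4$. If $r\le t/12$ or $3t\le c$, then
$$\big|B_r(x)\cap\{|u-t|<t\sqrt{\beta r}\}\big|\ge\kappa r^d .$$
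\end{lemma}

\begin{proof}
Put $\phi(y)=\max\{|y-x|,\sqrt{r/\beta}\,|u(y)-t|/t\}\wedge r$. Then $\phi\in\sbv_{\rm loc}$ and $J_\phi\subset J_u$. For $0<s\le r$ set
$$A_s=\{\phi<s\},\quad m(s)=|A_s|,\quad h(s)=\cH^{d-1}(\partial^*A_s\setminus J_u),\quad H(s)=\int_0^sh .$$
We must bound $m(r)$ from below. On $A_s$ we have $t/2\le u\le3t/2$, and $|A_s|\le rP(A_s)/d$. So the last term of \eqref{sub} is nonpositive or can be absorbed, and for almost every $s$
$$\frac1{\beta t^2}\int_{A_s}|\nabla u|^2+P(A_s)\le Ch(s).$$
Hence $m\le Crh$ and $m\le Ch^{d/(d-1)}$. Since $m>0$, also $H>0$. By the coarea formula and the Cauchy--Schwarz inequality,
$$H(s)=\int_{A_s}|\nabla\phi|\le m+C(rmh)^{1/2}\le C(rmh)^{1/2}.$$
Thus $H^2\le Cr(H')^{(2d-1)/(d-1)}$, and integration gives $H(r/2)\ge\kappa r^d$. Also $-(1/H)'\ge1/(Crm(r))$. Integrating this over $(r/2,r)$, we get $m(r)\ge H(r/2)/C$.
\end{proof}

\begin{definition}
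Let $B$ be an open ball and $0<a<b$. If no point of $B$ carries $a$ or $b$, the set $E=B\cap\{a<u<b\}$ is a {\bf cell} in $B$. Its {\bf range} is $(a,b)$, its {\bf level} is $b$, and its {\bf spread} is $\log(b^2/a^2)$. Two cells are {\bf distinct} if their ranges are disjoint. When we say so explicitly, we also allow the {\bf exterior cell} $B\setminus D$, which has level $\infty$ and spread $0$ and is distinct from all the others.
\end{definition}

On a compact subset of $B$, the function $u$ omits neighbourhoods of $a$ and $b$. Therefore a cell $E$ has locally finite perimeter in $B$, and $\partial^*E\cap B\subset J_u$. The set $\ov E\cap B$ consists of the points that carry a temperature in $(a,b)$. The set $E\cap\Om$ is a union of components of $\Om\cap B$. A cell restricts to a cell in any smaller ball.

\begin{lemma}\label{lem:cluster}
For every $\tau\in(0,1]$ there is $C_\tau$ with the following property. Let $B$ have radius $r$, with $C_\tau\sqrt{\beta r}\le1$. Then there are finitely many distinct cells in $B$, of spread at most $C_\tau\sqrt{\beta r}$, whose ranges contain all temperatures $t\ge\tau r$ carried by points of $B$.
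\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:thick}, with radius $\rho=\tau r/24$, to the pairs $(x,t)\in\cG$ with $x\in B$ and $t\ge\tau r/2$. The resulting sets lie in a ball of radius $2r$. Two of them are disjoint if $|\log(t/t')|\ge3\sqrt{\beta\rho}$. So the numbers $\log t$ are covered by at most $C\tau^{-d}$ open intervals of length $6\sqrt{\beta\rho}$.

For a suitable $C_\tau$, each component of their union has length at most $C_\tau\sqrt{\beta r}/2<\log2$. If it meets $[\log(\tau r),\infty)$, its endpoints exceed $\log(\tau r/2)$, so they correspond to temperatures that are not carried. These components give the ranges.
\end{proof}

If some cells in $B$ are given beforehand, we may subdivide the new ranges at the endpoints of the given ones. Each new cell is then contained in a given cell or distinct from all of them.

\begin{proof}[Proof of Theorem \ref{main0}]
Let $(x,t)\in\cG$ with $t\ge1$ or $t\le c/3$. Lemma \ref{lem:thick} bounds $|\{t/2<u<3t/2\}|$ from below, independently of $t$. This measure tends to zero as $t\to\infty$ and as $t\to0$. So $u$ is bounded, and for $c>0$ it is bounded away from zero on $\{u>0\}$.

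Let $E$ be a cell with range $(a,b)$ in a ball $B\Subset D$, and put $u_1=u\chi_E$ and $u_2=u-u_1$. In this paragraph constants may depend on $u$ and $E$. We check that a multiple of $u_1$ satisfies the hypothesis of Theorem \ref{thm:BL}. Let $w=u_1$ outside $B_\rho\Subset B$. We may assume $0\le w\le\sup u$. By \eqref{upper} we may also assume $\int_{B_\rho}|\nabla w|^2\le C\rho^{d-1}$. The coarea formula gives $s\in(0,a)$ such that $G=\{w>s\}$ satisfies
$$\cH^{d-1}(\ov B_\rho\cap\partial^*G\setminus J_w)\le\frac1a\int_{B_\rho}|\nabla w|\le C\rho^{d-1/2}.$$
The function $w\chi_G+u_2\chi_{G^c}$ equals $u$ outside $B_\rho$. By \eqref{split}, $\mu_{u_1}+\mu_{u_2}\le\mu_u$ in $B$. Comparing the two functions, we obtain
$$\frac1\beta\int_{B_\rho}|\nabla u_1|^2+a^2\cH^{d-1}(J_{u_1}\cap\ov B_\rho)\le\frac1\beta\int_{B_\rho}|\nabla w|^2+C\cH^{d-1}(J_w\cap\ov B_\rho)+C\rho^{d-1/2}.$$
Hence $\ov{J_{u_1}}\cap B$ is a null set. Outside it, $u_1$ is locally $H^1$ with values in $\{0\}\cup(a,b)$, so locally $u_1\equiv0$ or $u_1\equiv u>a$. Thus $|E\setminus\Om|=0$. By Lemma \ref{lem:cluster}, countably many such cells cover almost all of $\{u>0\}$.

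Finally, let $c=0$ and suppose that $x\in D$ is a density point of $\{u=0\}$. Lemma \ref{lem:thick} gives $\sup_{B_r(x)}u=o(r)$. Apply \eqref{comp} with $A=B_r(x)$ and $v=(r/d)\chi_A$, for which $\cF(v)=-r|B_r|/d$. We get $r|B_r|/d\le o(r^{d+1})$, a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hot cells are almost half-spaces}\label{sec:sub}

\begin{definition}
A set $E$ of locally finite perimeter in $B$ is {\bf $(\delta,\Lambda)$-subminimal} in $B$ if
\begin{equation}\label{defsub}
(1-\delta)P(A)\le2\cH^{d-1}(\partial^*A\setminus\partial^*E)+\Lambda|A|
\end{equation}
for all sets $A\subset E$ of finite perimeter with $A\Subset B$.
\end{definition}

For a ball $\tilde B$ with $A\Subset\tilde B\Subset B$, inequality \eqref{defsub} reads
$$P(E;\tilde B)\le P(E\setminus A;\tilde B)+\delta P(A)+\Lambda|A| .$$
Subminimality is also equivalent to
\begin{equation}\label{Wform}
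P(W\setminus E)\le P(W)+\delta P(W\cap E)+\Lambda|W\cap E|\qquad\text{for all }W\Subset B .
\end{equation}
In one direction, use $P(W\setminus E)+P(E\setminus W;\tilde B)\le P(W)+P(E;\tilde B)$. In the other, take $W=A\cup(\tilde B\setminus E)$.

By \eqref{sub}, a cell $E$ of spread $\delta$ and level $b$ is $(\delta,2/b)$-subminimal. The same is true of any subset $G\subset E$ of locally finite perimeter with $\partial^*G\cap B\subset J_u$. The exterior cell is $(0,0)$-subminimal, because $P(W\cap D)\le P(W)$ for convex $D$.

\begin{lemma}\label{lem:dens}
\begin{enumerate}[label=(\roman*)]
\item Let $E$ be $(1/2,\Lambda)$-subminimal in $B$. If $x\in\ov E$, $B_\rho(x)\Subset B$ and $\Lambda\rho\le1/2$, then $|E\cap B_\rho(x)|\ge\kappa\rho^d$ and $P(E;B_\rho(x))\le C\rho^{d-1}$.
\item Let $E_n$ be $(\delta_n,\Lambda_n)$-subminimal in $B$, with $\delta_n\to0$ and $\Lambda_n\to\Lambda$. Then a subsequence converges in $L^1_{\rm loc}(B)$ to a $(0,\Lambda)$-subminimal set $E$, and $\ov{E_n}\to\ov E$ locally in the Hausdorff sense.
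\end{enumerate}
\end{lemma}

\begin{proof}
For almost every $s\le\rho$, \eqref{defsub} gives $P(E\cap B_s(x))\le8\cH^{d-1}(E\cap\partial B_s(x))$. This and the isoperimetric inequality prove (i). The compactness in (ii) follows from (i), and \eqref{Wform} passes to the limit by lower semicontinuity.
\end{proof}

From now on, convergence of such sets has both meanings in (ii). We next insert an almost minimal surface between disjoint subminimal sets. Minimal surfaces are used for a related purpose in \cite[Section 8]{CK}.

\begin{lemma}\label{lem:sep}
Let $E,G_1,\dots,G_k\subset B$ be $(0,\Lambda)$-subminimal and of finite perimeter in $B$, with $E$ disjoint from each $G_j$. Then there is a set $F$, $\Lambda$-minimal in $B$, with $E\subset F\subset B\setminus\bigcup_jG_j$.
\end{lemma}

\begin{proof}
Let $F$ minimize $P(\cdot\,;B)$ under these constraints. Given $F'$ with $F\triangle F'\Subset B$, put $F_0=F'\cup E$ and $F_j=F_{j-1}\setminus G_j$. Submodularity of the perimeter and subminimality give
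$$P(F_0;B)\le P(F';B)+\Lambda|E\setminus F'|,\qquad P(F_j;B)\le P(F_{j-1};B)+\Lambda|F_{j-1}\cap G_j| .$$
The sets whose volumes appear here are disjoint subsets of $F\triangle F'$. Since $F_k$ satisfies the constraints, the claim follows.
\end{proof}

The restriction $d\le3$ enters through the next statement, a variational relative of the half-space theorem of Hoffman and Meeks \cite{HM}.

\begin{proposition}\label{prop:half}
Two disjoint sets of positive measure that are $(0,0)$-subminimal in $\R^d$ are both half-spaces.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:sep} in $B_R$ and let $R\to\infty$. By Theorem \ref{thm:min}(i), a hyperplane separates the two sets. It is therefore enough to consider a subminimal set $E\subset\{x_d<0\}$.

Let $g\le1$ be Lipschitz on $\R^{d-1}$, equal to $-R$ on $B_R'$ and to $1$ outside a compact set. Put $A=E\cap\{x_d>g(x')\}$. Then $S=\partial^*A\setminus\partial^*E$ lies in the graph of $g$, and \eqref{defsub} says that $\cH^{d-1}(\partial^*A\cap\partial^*E)\le\cH^{d-1}(S)$. The outer normal $\nu$ of $A$ satisfies $\int_{\partial^*A}\nu_d=0$. Hence
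$$\int_{\partial^*E\cap B_R}(1-\nu_d)\le\int_S(1+\nu_d)\le\int_{\R^{d-1}}\big(\sqrt{1+|\nabla g|^2}-1\big)\le\frac12\int|\nabla g|^2 .$$
Since $d-1\le2$, the last integral can be made arbitrarily small. So $\nu=e_d$ almost everywhere on $\partial^*E$.
\end{proof}

\begin{corollary}\label{cor:three}
There are $C_1\ge1$ and $\eps_0>0$ with the following property. Among distinct cells in $B_{C_1h}(x)$ of spread at most $\eps_0$ and level at least $C_1h$, the exterior cell included, at most two have closures that meet $\ov B_h(x)$.
\end{corollary}

\begin{proof}
Otherwise, rescale and use Lemma \ref{lem:dens} and Proposition \ref{prop:half}. We obtain three disjoint half-spaces, which is impossible.
\end{proof}

For two sets $E,E'$ we put
$$w(y):=\dist(y,\ov E)+\dist(y,\ov{E'}).$$
The pair $(E,E')$ is {\it $\eps$-flat at $x$ with width $h$} if there is a similarity of ratio $1/h$ that sends $x$ into the segment $[0,e_d]$, and after which
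\begin{equation}\label{flat}
\big|B_{1/\eps}\cap(E\triangle\{x_d<0\})\big|+\big|B_{1/\eps}\cap(E'\triangle\{x_d>1\})\big|\le\eps .
\end{equation}

\begin{corollary}\label{cor:flat}
For all $\eps,\lambda>0$ there is $\eps'>0$ with the following property. Let $h=w(x)>0$, and let $E,E'$ be disjoint and $(0,\eps'/h)$-subminimal in $B_{h/\eps'}(x)$. Suppose that $B_\rho(x)\setminus E$ and $B_\rho(x)\setminus E'$ have measure at least $\lambda\rho^d$ for all $\rho\le h$. Then $(E,E')$ is $\eps$-flat at $x$ with width $h$, and $w\ge h/2$ in $B_{h/\eps}(x)$.
\end{corollary}

\begin{proof}
Take $x=0$, $h=1$ and a sequence with $\eps'\to0$. The limits are disjoint half-spaces whose distances from $0$ add up to $1$. By the density assumption, neither contains $0$ in its interior. So they bound a slab of width $1$ that contains $0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The pressure in a thin channel}\label{sec:pressure}

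\begin{definition}
Let $E,E'$ be distinct cells, where $E'$ may be the exterior cell. They form an {\bf $\eps$-channel of width $h$ at $x$} if the pair is $\eps$-flat at $x$ with width $h$ and, after the corresponding rescaling:
\begin{itemize}
\item both are cells in $B_{1/\eps}$, of spread at most $\eps$ and level at least $1/\eps$;
\item the parameters \eqref{scaling} are at most $\eps$.
\end{itemize}
\end{definition}

In this section we consider an arbitrary sequence of rescaled $\eps_n$-channels with $\eps_n\to0$, and we omit the index $n$. What holds for large $n$ along every such sequence holds for every $\eps$-channel with $\eps$ small. Let
$$v:=u\chi_{\R^d\setminus(E\cup E')},\qquad Z:=\{0\le x_d\le1\},\qquad M:=3C_1 .$$

\begin{lemma}\label{lem:bounds}
Fix $R,\tau>0$. For large $n$, every temperature outside the ranges of $E$ and $E'$ that is carried by a point $y\in B_R$ is at most $M$. It is less than $\tau$ if $\dist(y,Z)\ge\tau$. Moreover $B_R\setminus\ov{E'}\subset D$.
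\end{lemma}

\begin{proof}
We may assume $\tau\le1$. By Lemma \ref{lem:cluster}, such a temperature $t\ge\tau$ belongs to a third cell, whose spread tends to zero. If $\dist(y,Z)\ge\tau$, then Lemma \ref{lem:dens}(i) for this cell contradicts \eqref{flat}. If $\dist(y,Z)\le1$ and $t>M$, we contradict Corollary \ref{cor:three} with $h=3$. If $E'$ is not the exterior cell, the same corollary shows that $B_R\subset D$.
\end{proof}

By \eqref{upper}, the measures $\mu_v+v\,dx$ are thus eventually bounded by $C$ on every unit ball, and they tend to zero locally outside $Z$.

For $L\ge1$ let $Q=B'_{L+1}\times(-2,2)$. Apply \eqref{comp} to $A=Q\setminus(E\cup E')$, with the competitor equal to $1/2$ on $B_L'\times(s,1-s)$ and to zero elsewhere. Its energy is at most $(2s-\frac12)|B_L'|+CL^{d-2}+o(1)$. In the integral in \eqref{comp}, only the lateral boundary of $Q$ contributes in the limit. Letting $n\to\infty$ and then $s\to0$, we get
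\begin{equation}\label{slab}
\mu_v(Q)-2\int_Qv\le\cF(v\chi_Q)\le-\tfrac12|B_L'|+CL^{d-2}+o(1).
\end{equation}

\subsection{The force on the wall}

Let $s_0=1/(8M)$. Choose $\psi\in C^1_c((-2,1))$ with $0\le\psi\le2$, such that $-1\le\psi'\le0$ on $[-1,1]$ and $\psi'=-1$ on $[-1,1-s_0]$. Choose $\eta\in C^1_c(B'_{L+1};[0,1])$ with $\eta=1$ on $B_L'$ and $|\nabla\eta|\le2$. Put $\varphi=\eta(x')\psi(x_d)$. The field $\varphi e_d$ lifts the contents of the channel off $E$ and presses them towards $E'$. For a continuous function $\zeta$ with $0\le\zeta\le1$, set
$$I(\zeta):=\int\zeta\,\partial_d\varphi\,(d\mu_v-2v\,dx)-\int\zeta\,\nabla\varphi\cdot dT_v .$$

\begin{lemma}\label{lem:force}
There is $L=L(d)$ such that, for large $n$ and all $\zeta$,
$$I(\zeta)\ge1-2\int_Q(1-\zeta)v .$$
In particular $\cF'(v;\varphi)=I(1)\ge1$.
\end{lemma}

\begin{proof}
The region outside $B_L'\times[-1,1]$ contributes at most $CL^{d-2}+o(1)$ in absolute value. Inside, $\nabla\varphi=\psi'e_d$ with $\psi'\le0$, so the term with $T_v$ is nonnegative. Therefore
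\begin{align*}
I(\zeta)&\ge-\mu_v(Q)+2\int_{B_L'\times(-1,1-s_0)}\zeta v-CL^{d-2}-o(1)\\
&\ge-\mu_v(Q)+2\int_Qv-2Ms_0|B_L'|-2\int_Q(1-\zeta)v-CL^{d-2}-o(1).
\end{align*}
By \eqref{slab}, it suffices to choose $L$ with $\frac14|B_L'|-CL^{d-2}\ge2$.
\end{proof}

The next proposition is the main step of the paper. Compactness alone would only give a cell that comes very close to $E$, possibly behind a thin cold film. That error could grow from one generation of the cascade to the next. The force rules it out.

\begin{proposition}\label{prop:contact}
There are $K_0\ge M$ and $\eps_1>0$ such that, in every $\eps_1$-channel of width $h$ at $x$, the set
$$\big\{y\in\ov E\cap B_{K_0h}(x)\ :\ y\text{ carries a temperature in }[h/K_0,K_0h]\big\}$$
has $\cH^{d-2}_\infty$ content at least $h^{d-2}/K_0$.
\end{proposition}

\begin{proof}
Fix $L$ as in Lemma \ref{lem:force}, and let $\theta\in(0,1)$. Let $\cC$ be the set of points of $\ov E\cap\ov Q$ that carry a temperature in $[\theta,M]$. We assume that $\cH^{d-2}_\infty(\cC)<\theta$ along the sequence, and we reach a contradiction if $\theta=\theta(d)$ is small.

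\smallskip
\noindent{\it Part 1: cold balls.} We claim that, for large $n$, every $x\in\ov E\cap\ov Q\setminus\cC$ has a radius $\rho\le\theta$ with
\begin{equation}\label{cold}
v\le2C_1\rho\quad\text{in }B_\rho(x).
\end{equation}
Let $m(\rho)$ be the largest temperature in $(0,M]$ carried by a point of $\ov B_\rho(x)$. If the claim fails at $x$, then $m(\rho)\ge2C_1\rho$ for all $\rho\le\theta$.

By Lemma \ref{lem:cluster}, the temperatures $m(\rho)$ and $m(\rho/2)$ belong to cells in $B_{C_1\rho}(x)$ of spread at most $C\sqrt{\beta\rho}$. These cells are distinct from $E$, and $x\in\ov E$. By Corollary \ref{cor:three} they coincide. Hence $m(\rho/2)\ge e^{-C\sqrt{\beta\rho}}m(\rho)$. Iterating, we find $m(0^+)\ge m(\theta)/2\ge\theta$. Since $\cG$ is closed, $x$ carries $m(0^+)$. This means that $x\in\cC$, a contradiction.

\smallskip
\noindent{\it Part 2: detaching the test field from the wall.} For large $n$, the compact set $Y=\ov E\cap\ov Q\cap\{x_d\ge-\theta\}$ lies in $\{|x_d|\le\theta\}$. Cover $\cC$ by open balls of radii $r_j$, each meeting $\cC$, with $\sum r_j^{d-2}<\theta$. If $d=2$, then $\cC$ is empty and there are no such balls. Cover the rest of $Y$ by the balls $B_{\rho/10}(x)$ from Part 1.

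Pass to a finite subcover. By Vitali's lemma, we may replace the balls of the second type by balls $B_{3\rho_i/10}(x_i)$ such that the $B_{\rho_i/10}(x_i)$ are disjoint. Their centres lie in $Y$, so $\sum\rho_i^d\le C\theta$.

For each ball of the cover, take a smooth cutoff that vanishes on it and equals $1$ outside the ball of twice the radius. Take also a cutoff $\xi(x_d)$ that vanishes for $x_d\le-2\theta/3$ and equals $1$ for $x_d\ge-\theta/3$. Let $\zeta$ be the product of all these functions. By \eqref{upper}, \eqref{cold} and Lemma \ref{lem:bounds},
$$\int_Q|\nabla\zeta|\,(d\mu_v+v\,dx)+\int_Q(1-\zeta)v\le C\sum_i\rho_i^d+C\sum_jr_j^{d-2}+o(1)\le C\theta+o(1).$$
The support of $\zeta\varphi$ is a compact subset of $D\setminus(\ov E\cup\ov{E'})$, where $v=u$. So Lemma \ref{lem:force} gives
$$0=\cF'(u;\zeta\varphi)=\cF'(v;\zeta\varphi)\ge I(\zeta)-C\theta-o(1)\ge1-C\theta-o(1).$$
This is false for small $\theta$.
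\end{proof}

We take $\eps_1$ so small that, in every $\eps_1$-channel, Lemma \ref{lem:force} holds and the support of $\varphi$ lies in $D\setminus\ov{E'}$.

\subsection{Planar channels are plugged}

The following lemma is needed only for counting components.

\begin{lemma}\label{lem:plug}
Let $d=2$ and $\tau\in(0,1/4)$. There is $L_\tau$ such that, for large $n$, some segment $\{s\}\times[-4,4]$ with $|s|\le L_\tau$ carries no temperature in $[\tau,1/4]$.
\end{lemma}

\begin{proof}
Let $L$ be a large integer and put $z=v\chi_Q$. Let $m(x_1)$ be the essential supremum of $z(x_1,\cdot)$. By slicing and \eqref{bv},
$$2\int m^2\,dx_1\le|D(z^2)|(\R^2)\le\mu_z(\R^2)+o(1).$$
Therefore
$$\cF(z)\ge\int_{-L-1}^{L+1}\Big(2\big(m-\tfrac12\big)^2-\tfrac12\Big)dx_1+2\int_{Q\cap Z}(m-z)-o(1).$$
By \eqref{slab}, $\int_{Q\cap Z}\big((m-\frac12)^2+(m-z)\big)\le C$. So there is a unit square $S\subset[-L,L]\times[0,1]$ with $\int_S|v-\frac12|\le CL^{-1/2}$.

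Let $s$ be the abscissa of its centre. Suppose that a point of $\{s\}\times[-4,4]$ carries a temperature in $[\tau,1/4]$. By Lemma \ref{lem:thick}, within distance $\tau/12$ of that point there is a set of measure at least $\kappa\tau^2$ on which $\tau/2\le v\le3/8$. By \eqref{flat}, this set lies in $S$ up to measure $o(1)$. This is impossible if $L$ is large.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{main1}: the cascade}\label{sec:cascade}

\subsection{Nodes}

The configuration that reproduces itself is a flat cell touched by two other cells. Its definition involves constants $K$ and $\sigma$, which are fixed below.

\begin{definition}
Let $0<\delta\le1/2$. A pair $(x,r)$ is a {\bf $\delta$-node} if $\beta r\le\delta^3$ and, after rescaling at $(x,r)$, there are three distinct cells $E,E',E''$ in $B_4$ such that:
\begin{enumerate}[label=(N\arabic*)]
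\item their spreads are at most $\delta$, their levels are at least $1/K$, and the level of $E'$ is at most $1$;
\item $E\subset\{x_d<\sigma\}$ and $|B_4\cap\{x_d<0\}\setminus E|\le\sigma$;
\item $\cH^{d-2}_\infty(\ov E\cap\ov{E'}\cap\ov B_1)\ge1/K$ and $\ov E\cap\ov{E''}\cap\ov B_1\ne\emptyset$.
\end{enumerate}
\end{definition}

Put $K_1=4K_0^2$. A channel whose width changes by this factor contains a node.

\begin{lemma}\label{lem:walk}
There is $K=K(d)\ge1$, and for every $\sigma>0$ there is $\eps_2\le\eps_1$, such that the following holds. Let $E,E'$ be cells in a ball $B$, where $E'$ may be exterior. Let $\ell$ be a path and $w$ a continuous function on $\ell$ with image $[h/K_1,h]$. Suppose that:
\begin{enumerate}[label=(\alph*)]
\item $E,E'$ form an $\eps_2$-channel of width $w(x)$ at every $x\in\ell$;
\item $E$ has spread at most $\delta$, and $3K_0h\beta\le\delta^3$;
\item all temperatures $t\ge h/(K_0K_1)$ carried in $B$ lie in the ranges of finitely many distinct cells $U_j$ in $B$, of spread at most $\delta$.
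\end{enumerate}
Then some point of $\ell$ is within distance $h$ of the centre of a $\delta$-node of radius $3K_0h$.
\end{lemma}

\begin{proof}
We may assume that all the $U_j$ have level at least $h/(K_0K_1)$. For $x\in\ell$, Lemma \ref{lem:dens}(i) shows that at most $N=N(d)$ of the sets $\ov{U_j}$ meet $B_{K_0h}(x)$. So Proposition \ref{prop:contact} gives an index $j(x)$ such that the range of $U_{j(x)}$ meets $[w(x)/K_0,K_0w(x)]$ and
$$\cH^{d-2}_\infty\big(\ov E\cap\ov{U_{j(x)}}\cap B_{K_0h}(x)\big)\ge\frac{w(x)^{d-2}}{NK_0}.$$
Where $w=h$, this range contains a number at least $h/K_0$. Where $w=h/K_1$, it contains a number at most $h/(4K_0)$. So $j$ is not constant. Since $\ell$ is connected, there are $x,y\in\ell$ with $|x-y|<h$ and $j(x)\ne j(y)$.

Let $\hat x$ be the origin of the channel coordinates at $x$, so that $|x-\hat x|\le h$. At $(\hat x,3K_0h)$, the cells $E$, $U_{j(x)}$ and $U_{j(y)}$ satisfy (N1) and (N3) with a dimensional $K$. If $\eps_2$ is small, (N2) follows from \eqref{flat} and Lemma \ref{lem:dens}(i).
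\end{proof}

We fix this $K$. We then fix $\sigma$ small in terms of $K$; its smallness is used in Part 1 of the next proof and at the end of Section \ref{sec:fractures}. This determines $\eps_2$.

\subsection{Every node has many children}

\begin{proposition}\label{prop:children}
The following holds for all sufficiently small $\delta$, depending only on $d$. Every $\delta$-node $(x,r)$ with $c\le\delta r$ has finitely many {\bf children} $(x_i,r_i)$, which are $\delta$-nodes such that
$$\delta r\le r_i\le r/2,\qquad\sum_ir_i^{d-2}\ge2r^{d-2},$$
and the balls $\ov B_{5r_i}(x_i)$ are disjoint and contained in $B_{4r}(x)\cap D$. If $d=2$, the ball $B_{4r}(x)$ also contains a connected component of $\Om$.
\end{proposition}

\begin{proof}
Consider rescaled $\delta_n$-nodes with $\delta_n\to0$, cells $E_n,E_n',E_n''$, and parameters $\beta_n\le\delta_n^3$ and $c_n\le\delta_n$. It suffices to prove the conclusion for large $n$ along a subsequence.

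\smallskip
\noindent{\it Part 1: the limit.} By Lemma \ref{lem:dens}, the cells converge to disjoint $(0,2K)$-subminimal sets $E,E',E''$. The set $\cC=\ov E\cap\ov{E'}\cap\ov B_1$ has content at least $1/K$, because every open cover of it eventually covers the corresponding set for $E_n,E_n'$. There is also a point $x''\in\ov E\cap\ov{E''}\cap\ov B_1$. By Corollary \ref{cor:three} with $h=1/(C_1K)$, we have $x''\notin\ov{E'}$.

Apply Lemma \ref{lem:sep} in $B_3$ to $E$, with the obstacles $E'$, $E''$ and $\{x_d>\sigma\}$. We obtain a $2K$-minimal set $F$ within $C\sigma$ of $\{x_d<0\}$ in measure. Since $\sigma$ is small, Theorem \ref{thm:min}(ii) gives a $C^1$ graph $\Sigma\subset\partial F$ over $\ov{B_2'}$, which contains $\cC$ and $x''$.

The function $w=\dist(\cdot,\ov E)+\dist(\cdot,\ov{E'})$ vanishes on $\cC$. It is at least some $w_*>0$ on the part of $\Sigma$ above a ball $B_*'$, centred at the projection of $x''$ and of radius $\rho_*\le1/4$.

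Corollary \ref{cor:flat} applies at the points of $\Sigma$ where $w$ is small and positive. Hence, for all $\eps$ and $L$, there is $h_*>0$ with the following two properties.
\begin{enumerate}[label=(\alph*)]
\item Given $h'>0$, for large $n$ the cells $E_n,E_n'$ form an $\eps$-channel of width $w(x)$ at every $x\in\Sigma$ with $h'\le w(x)\le h_*$.
\item If $x,y\in\Sigma$, $0<w(x)\le h_*$ and $|x-y|\le Lw(x)$, then $w(x)/2\le w(y)\le2w(x)$.
\end{enumerate}
For the upper bound in (b), apply the corollary at $y$.

\smallskip
\noindent{\it Part 2: the children at one scale.} Fix a small $h<w_*$ and put $r_h=3K_0h$. Let $Y_h$ be the set of points $x\in\Sigma$ with $h/K_1\le w(x)\le h$ that lie within distance $h$ of the centre of a $\delta_n$-node of radius $r_h$.

Every path in $\Sigma$ from $\{w=0\}$ to $\{w\ge w_*\}$ has a subpath on which $w$ has image $[h/K_1,h]$. For large $n$, Lemma \ref{lem:walk} applies to all these subpaths at once. Indeed, we have (a), and Lemma \ref{lem:cluster} gives cells in $B_4$ of spread at most $C_h\delta_n^{3/2}\le\delta_n$. So every such path meets $Y_h$.

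Take a maximal $20r_h$-separated subset of $Y_h$, with $N_h$ points. We claim that
\begin{equation}\label{count}
N_h(20r_h)^{d-2}\ge c_*,
\end{equation}
where $c_*>0$ does not depend on $h$. For $d=2$ this holds with $c_*=1$. For $d=3$, let $\cC'$ be the projection of $\cC$ and put $c_*=\min\{\cH^1_\infty(\cC'),\rho_*\}>0$.

If \eqref{count} fails, the projection of $Y_h$ is covered by finitely many closed discs of total radius less than $c_*$. Merging discs that meet, we may make them disjoint without increasing the total radius. They cover neither $\cC'$ nor $B_*'$. Join an uncovered point of $\cC'$ to an uncovered point of $B_*'$ by a segment, making a detour around each disc. This path stays in $B_2'$, and its lift to $\Sigma$ avoids $Y_h$. This contradiction proves \eqref{count}.

\smallskip
\noindent{\it Part 3: many scales.} Fix an integer $m\ge40/c_*$. Use Part 2 at the scales $h_k=(4K_1)^{-k}h_0$ for $1\le k\le m$, with $h_0$ small. Let the children be the nodes attached to the selected points. Then $\sum r_i^{d-2}\ge2$, and $\delta_n\le r_i\le1/2$ for large $n$.

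Let $x$ and $y$ be selected at the scales $h_k$ and $h_l$, with $l>k$. Then $w(y)\le w(x)/4$, so (b) gives $|x-y|>20r_{h_k}$. Thus all the balls $\ov B_{5r_i}(x_i)$ are disjoint. They lie in $B_4$. They also lie in the rescaled set $D$, by Corollary \ref{cor:three} for $E_n$, $E_n'$ and the exterior cell.

\smallskip
\noindent{\it Part 4: an enclosed component, for $d=2$.} Let $h$ be small. Between a point of $\cC$ and $x''$, choose an arc of $\Sigma$ with endpoints $p$ and $q$ along which $w$ stays between $w(p)=h/K_1$ and $w(q)=8K_0h$. Let $x$ be a point of the arc with $w(x)=h$. By (b), $|x-p|/h$ and $|x-q|/h$ tend to infinity as $h\to0$.

For large $n$, Proposition \ref{prop:contact} and Lemma \ref{lem:cluster} give a cell $U$ in $B_4$ that meets $B_{K_0h}(x)$ and has range in $(h/(2K_0),2K_0h)$. Its closure avoids the following sets.
\begin{itemize}
\item The segment $\{0\}\times[-4,4]$ in the channel coordinates at $p$. This follows from Lemma \ref{lem:bounds}, since there the rescaled range lies above $2K_0>M$.
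\item A segment $\{s\}\times[-4,4]$ with $|s|\le C$ in the channel coordinates at $q$. This follows from Lemma \ref{lem:plug} with $\tau=1/(16K_0^2)$.
\item The two curves $y\pm2w(y)e_2$, where $y$ runs over the arc prolonged by a length $Ch$ at both ends. Indeed, the channel at $y$ is almost parallel to $\Sigma$, which separates $E$ from $E'$. So these points are at distance at least $w(y)/2$ from the slab, and Lemma \ref{lem:bounds} applies.
\end{itemize}
Each segment crosses both curves. Together they enclose an open region $V\Subset B_4$ that contains $U\cap B_{K_0h}(x)$. The nonempty set $\Om\cap U\cap V$ is open and closed in $\Om$. It therefore contains a component of $\Om$.
\end{proof}

We fix such a number $\delta\le\eps_0$ and define $\gamma$ by $\delta^\gamma=1/2$. The children then satisfy
\begin{equation}\label{growth}
\sum_ir_i^{d-2+\gamma}\ge r^{d-2+\gamma}.
\end{equation}

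\subsection{A corner produces the first node}

We first show that the cells cannot all stay away from a flat part of $\partial D$, as the cubes of a Whitney decomposition do.

\begin{lemma}\label{lem:whitney}
There is no sequence of minimizers $u_n$ in convex sets $D_n\to\{x_d>0\}$, with $\beta_n,c_n\to0$, such that $u_n\le C_0|x_d|+o(1)$ locally uniformly for some constant $C_0$.
\end{lemma}

\begin{proof}
Here constants may depend on $C_0$. Covering by balls of radius $2y$ and using \eqref{upper}, we find for $0<y\le R$
\begin{equation}\label{layer}
\limsup_n\,(\mu_{u_n}+u_n\,dx)\big(B'_{2R}\times(-\infty,y)\big)\le Cy^2R^{d-1}.
\end{equation}
Let $H$ be large and $R\ge2H^2$. Put $\varphi=\eta(x')\psi(x_d)$, where $\eta$ and $\psi$ take values in $[0,1]$ and:
\begin{itemize}
\item $\eta\in C^1_c(B'_{2R})$, $\eta=1$ on $B_R'$ and $|\nabla\eta|\le2/R$;
\item $\psi=1$ on $(-\infty,H]$, $\psi=0$ on $[H^2,\infty)$ and $|\psi'(y)|\le2/(y\log H)$ for $y>0$.
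\end{itemize}

Let $\xi$ be a cutoff that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For fixed $y\in(0,1)$ and large $n$ we have $\cF'(u_n;\varphi\,\xi(x_d/y))=0$. So \eqref{layer} gives $\limsup_n|\cF'(u_n;\varphi)|\le CyR^{d-1}$. Since $y$ is arbitrary, $\cF'(u_n;\varphi)\to0$. Summing \eqref{layer} over dyadic layers, we also get
$$\limsup_n\int|\nabla\varphi|^2\,d\mu_{u_n}\le\frac{CR^{d-1}}{\log H}+CH^4R^{d-3}.$$

For large $n$, convexity shows that $\Phi(x)=x+\varphi(x)e_d$ maps $D_n$ into itself. Its image avoids $A=B_R'\times(1/8,7/8)\subset D_n$. Compare $u_n$ with $u_n\circ\Phi^{-1}+\frac12\chi_A$ and use \eqref{taylor}. In the limit,
$$0\le\frac{CR^{d-1}}{\log H}+CH^4R^{d-3}-\frac14|B_R'|+CR^{d-2}.$$
This is false if first $H$ and then $R$ are large.
\end{proof}

\begin{proposition}\label{prop:start}
Fix $\beta$, and let $D_0$ be a convex set whose boundary is not $C^1$. There are a neighbourhood of $D_0$ and numbers $r_0,c_1>0$ with the following property. For $D$ in this neighbourhood and $0\le c\le c_1$, every minimizer has an $\eps_1$-channel and a $\delta$-node of radius at least $r_0$.
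\end{proposition}

\begin{proof}
Suppose that this fails for minimizers with $D_n\to D_0$, $c_n\to0$ and $r_0=1/n$. At some $x_0\in\partial D_0$ the tangent cone $D_\infty$ is not a half-space. Rescale at $(x_0,\rho_n)$, with $\rho_n\to0$ slowly enough. We then have $D_n\to D_\infty$ and $\beta_n,c_n\to0$, and the excluded radii are all those above $1/(n\rho_n)\to0$. So it suffices to find a channel, and a node of fixed radius, for large $n$.

Along a subsequence, the sets $\cG_n$ converge in the sense of Kuratowski to a closed set $\cG_\infty\subset\R^d\times(0,\infty]$. We make two observations.

First, $t\le C_2|x|$ on $\cG_\infty$ for some $C_2$. Otherwise a diagonal sequence of further rescalings about $0$, which preserve $D_\infty$, together with Lemma \ref{lem:cluster}, gives cells in larger and larger balls that meet $B_2$, with spreads tending to $0$ and levels tending to $\infty$. By Proposition \ref{prop:half}, the complement of $D_\infty$ would be a half-space.

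Second, $t/\dist(x,\partial D_\infty)$ is unbounded on $\cG_\infty$. Otherwise a diagonal sequence of rescalings, at a point where $\partial D_\infty$ has a tangent plane, would contradict Lemma \ref{lem:whitney}.

Let $\eps_*<1/C_2$ be small in terms of $D_\infty$ and $\eps_2$. Choose $(x,t)\in\cG_\infty$ and $\bar x\in\partial D_\infty$ with $|x-\bar x|<h/K_1$, where $h=\eps_*t$. Let $B=B_{|x|+2t}$. Lemma \ref{lem:cluster} gives cells $E_n$ in $B$ whose ranges shrink to $t$. They converge to a $(0,2/t)$-subminimal set $E$ with $x\in\ov E$ and $(\ov E\cap B)\times\{t\}\subset\cG_\infty$.

Let $E'=B\setminus D_\infty$. On the segment $[0,\bar x]\subset\partial D_\infty$ we have $w=\dist(\cdot,\ov E)$, and
$$w(\bar x)<h/K_1,\qquad w(0)\ge t/C_2>h .$$
Choose a subsegment $\ell$ on which $w$ has image $[h/K_1,h]$. A convex cone and its complement satisfy uniform density bounds at all boundary points. So Corollary \ref{cor:flat} applies along $\ell$, with $\eps=\eps_2/2$, if $\eps_*$ is small. For large $n$, $E_n$ and the exterior cell then form an $\eps_2$-channel at each point of $\ell$. Lemmas \ref{lem:cluster} and \ref{lem:walk} give a $\delta$-node of radius $3K_0h$.
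\end{proof}

Let $\mathcal O_\beta$ be the union of open neighbourhoods given by Proposition \ref{prop:start}.

\begin{proof}[Proof of Theorem \ref{main1}]
Start from a $\delta$-node of radius $r_*$. Since $c=0$, Proposition \ref{prop:children} can be iterated indefinitely. Let $X\subset D$ be the compact set of points that lie in a ball $\ov B_{5r}(x)$ of every generation.

Put $s=d-2+\gamma$. Give the first node mass $1$, and divide the mass of each node among its children in proportion to $r_i^s$. This defines a probability measure $\mathfrak m$ on $X$. By \eqref{growth}, a node of radius $r$ has mass at most $(r/r_*)^s$.

For $\rho<r_*$, take on each branch the first node of radius at most $\rho$. These nodes have disjoint balls and radii larger than $\delta\rho$. So at most $C$ of their balls meet a given ball of radius $\rho$. Hence $\mathfrak m(B_\rho(y))\le C(\rho/r_*)^s$ for all $y$, and $\cH^s(X)>0$.

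We now show that $X\subset S(\Om)$. Let $x\in X$, and let $r_j$ be the radii along its branch. By (N1) and (N3), some point within distance $6r_j$ of $x$ carries a temperature $t_j\in[r_j/(2K),r_j]$. In particular $\inf_\Om u=0$.

Fix $m\ge1$, and an integer $l$ with $2^l\ge8K$. For small $r$, let $j$ be the first index with $12r_j<r$. The temperatures $t_j,t_{j+l},\dots,t_{j+ml}$ are carried in $B_{r/2}(x)$. Each is at most a quarter of the previous one. All of them exceed $\tau r$, where $\tau>0$ depends only on $m$ and $d$. By Lemma \ref{lem:cluster}, for small $r$ they belong to distinct cells in $B_r(x)$. By Theorem \ref{main0}, each of these cells contains a component of $\Om\cap B_r(x)$ that meets $B_{r/2}(x)$. So $x\in S(\Om)$.

If $d=2$, the $k$-th generation consists of at least $2^k$ disjoint balls, and each contains a component of $\Om$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
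\section{Proof of Theorem \ref{main2}: fractures and cusps}\label{sec:fractures}

In this section $c>0$. By Theorem \ref{main0}, $u$ is bounded, and bounded away from zero on $\{u>0\}$. After rescaling to $\beta=1$, it satisfies the hypotheses of Theorem \ref{thm:Kr} locally in $D$. In the two lemmas below, constants may depend on $u$. The first is the analogue of a flatness criterion in \cite[Section 8]{CK}.

\begin{lemma}\label{lem:double}
A point of $D$ that carries two temperatures $t_1\ne t_2$ is a double point. On its two sides, $u$ tends to $t_1$ and to $t_2$.
\end{lemma}

\begin{proof}
Let the point be $0$. In small balls around it, $t_1$ and $t_2$ belong to cells $E_1$ and $E_2$ whose spreads tend to zero with the radius. By Corollary \ref{cor:three}, $u=0$ outside $E_1\cup E_2$ near $0$. By Proposition \ref{prop:half}, along a sequence $r\to0$ and after a rotation, $E_1/r\to\{x_d<0\}$ and $E_2/r\to\{x_d>0\}$.

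Fix $\eps>0$ and let $V=\ov B_2\cap\{x_d\le-\eps\}$. Take $g$ as in the proof of Proposition \ref{prop:half}, with $R=3$ and $|\{g=0\}|=0$. Let $\alpha$ be the area of its graph over $\{g<0\}$. For $A=E_1\cap r\{g<x_d<1\}$, inequality \eqref{comp} gives
$$r^{1-d}\mu_{u\chi_A}(\R^d)\le2t_1^2\alpha+o(1).$$
On the other hand, lower semicontinuity of the perimeter gives
$$r^{1-d}\mu_{u\chi_A}(\R^d\setminus rV)\ge t_1^2\big(\alpha+|\{g<0\}|\big)-o(1).$$
So $\limsup r^{1-d}\mu_u(rV)\le\frac12t_1^2\int|\nabla g|^2$, which is arbitrarily small. The same holds above the plane.

By the density bound in Theorem \ref{thm:Kr}, $\ov{J_u}\cap B_r\subset\{|x_d|\le2\eps r\}$ for small $r$ in the sequence. Hence $\ov{J_u}$ consists of two graphs $g_-\le g_+$, in a cylinder of size comparable to $r$. The region below $g_-$ lies in $\Om\cap E_1$, and the region above $g_+$ lies in $\Om\cap E_2$.

The part of $E_i$ between the graphs is subminimal, since its boundary lies in $J_u$. It is contained in a slab of thickness $4\eps r$. For small $\eps$, Lemma \ref{lem:dens}(i) shows that it is empty near $0$. Since $0\in\ov{E_1}\cap\ov{E_2}$, we have $g_\pm(0)=0$.
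\end{proof}

\begin{lemma}\label{lem:null}
Near a point as in Lemma \ref{lem:double}, suppose that $\{g_-=g_+\}$ has measure zero. Let $U$ be one of the two sides. Then the first variation of $\cF$ at $u\chi_U$ vanishes along every $C^1$ vector field supported near that point.
\end{lemma}

\begin{proof}
On each side $u$ is a weak solution of \eqref{pde}, so it is $C^{1,\alpha}$ up to the graph. The bulk stress tensor is divergence free in $U$ and continuous on $\ov U$. The first variation along a field $X$ therefore has the form
\begin{equation}\label{fv}
\int_{\partial U}\big(\divs_{\partial U}(u^2X)+Y\cdot X\big)\,d\cH^{d-1},
\end{equation}
with $Y$ bounded.

Put $a_\pm=\nabla g_\pm/\sqrt{1+|\nabla g_\pm|^2}$ and $\omega=g_+-g_-$. Each side may be moved vertically away from the other. By \eqref{fv}, this gives $\divs a_+\le C$ and $\divs a_-\ge-C$ as distributions. On $\{\omega>0\}$ each side may be moved both ways, so $|\divs a_\pm|\le C$ there.

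Test this last bound with $\phi\min\{\omega/\eps,1\}$, where $\phi\ge0$, and let $\eps\to0$. We have $(a_+-a_-)\cdot\nabla\omega\ge0$, and $a_+=a_-$ on $\{\omega=0\}$. Hence $\int(a_+-a_-)\cdot\nabla\phi\le C\int\phi$. So $\divs(a_+-a_-)\ge-C$ in the whole neighbourhood, and both graphs have bounded mean curvature.

Consequently \eqref{fv} equals $\int_{\partial U}\tilde Y\cdot X\,d\cH^{d-1}$, with $\tilde Y$ bounded. By minimality $\tilde Y=0$ above $\{\omega>0\}$, that is, almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $r_0,c_1$ be given by Proposition \ref{prop:start}, and put $c_0=\min\{c_1,\delta^2r_0\}$.

\smallskip
\noindent{\it Part 1: fractures.} Take an $\eps_1$-channel, with $v$ and $\varphi$ as in Section \ref{sec:pressure}. Suppose that the fracture set is $\cH^{d-1}$-null. Let $x$ be in the support of $\varphi$. There are three cases.
\begin{itemize}
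\item If $x\notin\ov E$, then $v=u$ near $x$.
\item If $x\in\ov E$ carries no temperature outside the range of $E$, then $v=0$ near $x$.
\item Otherwise $x$ is a double point, and $v=u\chi_U$ near $x$ for one of the two sides $U$.
\end{itemize}
In each case the first variation at $v$ vanishes near $x$; in the last one this is Lemma \ref{lem:null}. A partition of unity gives $\cF'(v;\varphi)=0$, contrary to Lemma \ref{lem:force}.

\smallskip
\noindent{\it Part 2: cusps.} By Proposition \ref{prop:children}, there is a node for which $B_5\subset D$ after rescaling. Suppose that there is no cusp. By Lemma \ref{lem:double}, $\ov E\cap\ov{E'}\cap B_3$ is then a properly embedded $C^1$ hypersurface in $B_3$, with $E$ and $E'$ on its two sides. Let $\Gamma$ be a component of it through a point $x\in\ov B_1$. It divides $B_3$ into two connected open sets.

Let $x''\in\ov E\cap\ov{E''}\cap\ov B_1$. By (N2) and Lemma \ref{lem:dens}(i), $\Gamma$ and $x''$ lie in the slab $\{|x_d|\le C\sigma^{1/d}\}$. By Corollary \ref{cor:three}, $\Gamma$ avoids the ball of radius $1/(C_1K)$ around $x''$. Since $\sigma$ is small, this ball joins the parts of $B_3$ above and below the slab. So one of the two open sets, say $V$, lies inside the slab.

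One of the sets $E\cap V$ and $E'\cap V$ has $x$ in its closure. It is $(\delta,2K)$-subminimal in $B_3$, because $\Gamma\subset J_u$. Lemma \ref{lem:dens}(i) gives $\kappa K^{-d}\le|V|\le C\sigma^{1/d}$. This is false for small $\sigma$.

\smallskip
\noindent{\it Part 3: components, for $d=2$.} Iterate Proposition \ref{prop:children}, stopping each branch at the first node of radius less than $c/\delta^2$. All the nodes obtained have radius at least $c/\delta$. So the ball of each terminal node contains a component of $\Om$. These balls are disjoint, and \eqref{growth} gives $\sum r_i^\gamma\ge r_0^\gamma$ for their radii. Their number is therefore at least $(\delta^2r_0/c)^\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lip}]
For $c>0$, Theorem \ref{main0} shows that $u$ is a bounded $\sbv$ function with $\cH^{d-1}(J_u)<\infty$. The equality of the two infima is then given by the polyhedral approximation in \cite{BG16} and \cite[Theorem 2.14]{BM}. Replacing $c$ by $0$ changes each infimum by at most $c|D|$, so the equality also holds for $c=0$.

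Suppose that a Lipschitz set attains the infimum. Its state, extended by zero, minimizes $\cF$, and the set is the associated optimal shape. But a Lipschitz set has neither double points nor shattering points. This contradicts Theorem \ref{main1} or Theorem \ref{main2}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Further comments and open problems}

The results above leave several natural questions open.

\medskip

{\bf Question 1.} The exponent $\gamma$ comes from a compactness argument, and the only upper bound proved here is $|S(\Om)|=0$. What is the dimension of $S(\Om)$ when $c=0$? Is it independent of $D$ and $\beta$, and is it smaller than $d-1$? We also do not know whether $\cH^{d-1}(\partial\Om)$ is finite in this case.

\medskip

{\bf Question 2.} The proof of Proposition \ref{prop:half} uses that balls have zero capacity in $\R^{d-1}$, and Lemma \ref{lem:whitney} uses a logarithmic cutoff adapted to the quadratic energy. Do Theorems \ref{main1} and \ref{main2} hold for $d\ge4$, and for the $p$-Laplacian?

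\medskip

{\bf Question 3.} For fixed $\beta$ and $c=0$, the convex sets in which some optimal shape has no shattering point form a nowhere dense class, which contains the balls. Is each of these sets its own optimal shape?

\end{document}
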